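# Recommending Links to Every User at Once: Tight Bounds on the Influence Lost under the Linear Threshold Model

Claude

*Autonomous unpublished manuscript*

## Abstract

A link recommender can raise a user's social influence by choosing its new followers, and under the Linear Threshold Model this can be done almost optimally for one user. A platform, however, serves all its users, and the influence of each depends on the links given to the others. We ask how much a user loses when everyone receives the links that are best for themselves, compared with the influence it would have if it could dictate all the recommendations.

We consider $n$ users who each receive a bounded number of links, where the weights of the existing and candidate links entering any node sum to at most one. We prove that in every coarse correlated equilibrium at most $64n/R^2$ users lose a factor $R$ or more in expected influence, so the average loss factor is at most 16. A user who could reach a fraction $p$ of the network as a dictator reaches at least a fraction $p^2/2$ in expectation, and the expected total influence is within a factor $7n^{1/4}$ of the optimum. The bound $p^2/2$ is asymptotically exact, and the bounds $64n/R^2$ and $7n^{1/4}$ are tight up to constants. A randomized polynomial-time recommender achieves all these guarantees in expectation, up to a factor $1-\epsilon$ in influence.

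## 1 Introduction

Link recommendation systems decide, to a large extent, who gets heard in a social network. Systems that predict likely links tend to favor users who are already popular. For this reason, Corò et al. [2019] proposed to select links by the social influence they bring to the user who receives the recommendation. They treat one set of target users and keep the rest of the network fixed.

If such a recommender is deployed, every user becomes a target. The value of a new follower then depends on the followers that it receives in turn, and those are chosen in its own interest. The two interests can differ. My follower may gain most from a link back to me, which adds nothing to my influence, whereas I would like it to bring in a new audience. These conflicts compound along paths, so a recommender that is optimal for each user separately might be poor for nearly all of them together.

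In this paper we show that this does not happen under the *Linear Threshold Model* (LTM). We compare each user with the most demanding benchmark available: the influence it would have if the links of *all* users were chosen for its benefit alone. Different users may need different networks to reach this benchmark. Nevertheless, every equilibrium gives most users a constant fraction of it in expectation.

### 1.1 Related Work

D'Angelo et al. [2019] studied the *Influence Maximization with Augmentation* problem (IMA), in which links are added from a given seed set. They gave a $(1-1/e-\epsilon)$-approximation under the *Independent Cascade Model* (ICM), which Chen et al. [2024] made scalable. Under LTM, Corò et al. [2019] obtained the same ratio and asked for a recommender that balances influence among users. They later showed that the objective is modular and improved the ratio to $1-\epsilon$ [Corò et al., 2021]. All these results need every new link to start at a seed.

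For links placed anywhere, Khalil et al. [2014] showed that the LTM objective is supermodular and gave an instance-dependent guarantee. Chaoji et al. [2012] considered per-user budgets in a restricted path model. Swift et al. [2022] and Becker et al. [2023] add links to make the *reception* of information fair, and Becker et al. [2022] use randomized seeding for that purpose.

We now turn to games in which nodes choose their own links. These have been studied for PageRank [Hopcroft and Sheldon, 2008], distances [Laoutaris et al., 2008], and Katz centrality [Balaji et al., 2026]. Katz centrality counts walks and satisfies a linear recursion, so dynamic programming optimizes it for all nodes at once. Influence under LTM counts simple paths, and the recursion fails when there are cycles. We know of no earlier bound for the resulting game beyond the trivial factor $n$.

**Our Contribution** We work under LTM with the weight constraint of Corò et al. [2019]. The *loss* of a user is its influence as a dictator divided by its expected influence. In every coarse correlated equilibrium:

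- every user obtains at least half the square of the share of the network that it would obtain as a dictator;
- the $i$-th largest loss is at most $8\sqrt{n/i}$, so the average loss is at most 16;
- the total influence is within a factor $7n^{1/4}$ of the optimum.

The first bound is asymptotically exact. The second, for every $i$, and the third are tight up to constants. We sample from an approximate equilibrium in polynomial time. This gives a constant-factor approximation for the geometric mean of the expected influences, and hence an answer to the balancing question for randomized recommendations.

We also show the limits of these results. No recommender can avoid a polynomial loss for every user, the dictator value of a given user is NP-hard to approximate within some polynomial factor, and the bounds fail under ICM.

As in smoothness arguments [Roughgarden, 2015], we add up the gains from fixed deviations. The work lies in choosing weights for these gains and in bounding the effect of cycles, which we do by adapting the proof of Doob's $L^2$ maximal inequality [Doob, 1953].

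## 2 Notation and Problem Statement

We first describe LTM through a random walk, and then define the problem.

### 2.1 Information Diffusion Model

Let $G=(V,E,w)$ be a weighted directed graph with $n$ nodes, and let $\bar E\supseteq E$ be a larger edge set without self-loops. The edges of $\bar E\setminus E$ are the *candidate links*. An edge $(a,v)$ means that $v$ *follows* $a$ with weight $w_{av}\ge0$. As in [Corò et al., 2019], under LTM we always assume

$$\sum_{a:(a,v)\in\bar E}w_{av}\le 1\qquad\text{for every }v\in V.$$

For a set $S$ of candidate links, let $G(S)=(V,E\cup S)$. In a *live-edge graph* of $G(S)$, each node $v$ independently keeps at most one incoming edge, choosing $(a,v)$ with probability $w_{av}$. The influence $\sigma(a,S)$ of user $a$ is the expected number of nodes reachable from $a$ in this graph, including $a$ itself [Kempe et al., 2015]. Thus $1\le\sigma(a,S)\le n$.

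The *backward walk* $X_0,X_1,\dots$ moves from $v$ to $a$ with probability $w_{av}$, for each $(a,v)\in\bar E$. With the remaining probability it moves to an absorbing state $\bot$. Its law does not depend on $S$. We write $\mathbf P_u$ and $\mathbf E_u$ when $X_0=u$.

Step $t$ *lies in* $G(S)$ if $(X_t,X_{t-1})\in E\cup S$, and $X_t$ is *new* if it differs from $X_0,\dots,X_{t-1}$. Let $\tau=\tau(S)\le n$ be the first $t\ge1$ such that step $t$ does not lie in $G(S)$ or $X_t$ is not new. When live edges are followed backwards from $u$, the choices met are independent until a node repeats. This gives the well-known formula (see, e.g., [Chen et al., 2010])

$$\sigma(a,S)=\sum_{u\in V}\mathbf P_u\big(a\in\{X_0,\dots,X_{\tau-1}\}\big).\tag{1}$$

Equivalently, $\sigma(a,S)$ is the total weight of the simple paths of $G(S)$ that start at $a$, where the weight of a path is the product of its edge weights.

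### 2.2 Problem Statement

Let $C_a$ be the set of candidate links leaving $a$, and let $1\le B\le n$ be a budget. A *list* for $a$ is a set $S_a\subseteq C_a$ of size at most $B$. A *profile* $S$ consists of one list per user, and $(S'_a,S_{-a})$ is the profile $S$ with the list of $a$ replaced by $S'_a$. Choosing the best $S_a$ given $S_{-a}$ is the IMA problem with seed set $\{a\}$.

A *lottery* is a distribution over profiles. For $0\le\epsilon<1$, it is *$\epsilon$-stable* if

$$\mathbf E\big[\sigma(a,(S'_a,S_{-a}))-\sigma(a,S)\big]\le\epsilon\qquad\text{for every user }a\text{ and list }S'_a.$$

These are the $\epsilon$-coarse correlated equilibria. The 0-stable lotteries include every profile in which all users hold optimal IMA solutions. They also include every mixed Nash equilibrium, so one always exists. Given a lottery, we define

$$\bar\sigma_r=\mathbf E[\sigma(r,S)],\qquad \mathrm{OPT}_r=\max_S\sigma(r,S),\qquad \mathrm{loss}(r)=\mathrm{OPT}_r/\bar\sigma_r .$$

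The maximum ranges over whole profiles. For each user $r$ we fix a profile $S^r$ that attains it.

A walk that reaches $a$ for the first time has used an edge leaving $a$ only in its last step. Hence, for any profiles $S$ and $S'$, and with $\tau=\tau(S)$,

$$\sigma(a,(S'_a,S_{-a}))=1+\sum_{u}\mathbf E_u\sum_{t=1}^{\tau}\mathbf 1\big[X_t=a\text{ is new and step }t\text{ lies in }G(S')\big].\tag{2}$$

This is the modularity property of Corò et al. [2021], written in terms of the walk.

**The Problem under ICM** Under ICM, where the probabilities entering a node need not sum to at most one, stability guarantees very little. Take $2k$ layers of $2^k$ nodes each, with $E=\emptyset$ and $B=2$. Every pair from one layer to the next is a candidate link of probability 1. Let all users of a layer link to the same two nodes of the next layer. Any other two nodes would give the same influence, so this profile is 0-stable, and every influence is at most $4k$. Yet each user in the first $k$ layers could be the root of a binary tree with $2^k$ leaves. Half of the users therefore have loss $\Omega(n/\log^2 n)$.

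## 3 Approximation Guarantees under LTM

In this section we first prove an inequality for Markov chains. We then derive a lower bound on the summed influence of any set of users, and use it to bound the losses.

**Lemma 1.** *Let $(Y_t)$ be a finite Markov chain with a fixed initial state, let $r$ be a state, and let each transition be labeled good or bad. Say that the chain* succeeds *if it reaches $r$ by good steps without repeating a state, and let $p(v)$ be the probability of success from $v$. Let $I_t$ indicate that step $t$ is good and $Y_t$ is new. If the stopping time $T$ is at most the first time at which the chain is at $r$ or repeats a state, then*

$$\mathbf E\sum_{t=1}^{T}\big(I_t\,p(Y_t)^2-p(Y_{t-1})^2\big)\ge0 .$$

*Proof.* We may assume $T\ge1$. Split the times $0,\dots,T-1$ into *runs*, starting a run at time 0 and at every time reached by a bad step. Consider a run $s,\dots,e-1$, so that step $e$ is bad or $e=T$. Let $M=\max_{s\le t<e}p(Y_t)$ and $y=p(Y_e)$. We assign the run a value according to three cases:

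1. If step $e$ is bad, the value is $-M^2$.
2. If step $e$ is good and $Y_e\in\{Y_s,\dots,Y_{e-1}\}$, the value is $0$.
3. If step $e$ is good and $Y_e\notin\{Y_s,\dots,Y_{e-1}\}$, the value is $y^2$.

Only the last run can fall in case 2 or 3. If it falls in case 3 and $Y_T$ is not new, then $Y_T$ occurs in an earlier run, whose value is at most $-y^2$. Hence the values always sum to at most $I_T\,p(Y_T)^2$. On the other hand,

$$\sum_{\text{runs}}p(Y_s)^2=\sum_{t=0}^{T-1}p(Y_t)^2-\sum_{t=1}^{T-1}I_t\,p(Y_t)^2 .$$

The event that a run starts at time $s$ is determined by the history up to $s$. It therefore suffices to condition on such a history and prove that the expected value of the run is at least $p_0^2$, where $p_0=p(Y_s)$.

Fix $\lambda\in(0,1]$. On the event $M\ge\lambda$, let $t$ be the first time in the run with $p(Y_t)\ge\lambda$. Consider the chain restarted at time $t$, disregarding its earlier states. Given the history up to $t$, it succeeds with probability $p(Y_t)\ge\max(\lambda,p_0)$. It does not reach $r$ before time $e$. Given the history up to $e$, its probability of success is therefore at most

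$$q_\lambda=\begin{cases}0&\text{in case 1,}\\ y\cdot\mathbf 1[y<\lambda]&\text{in case 2,}\\ y&\text{in case 3.}\end{cases}$$

For case 2, note that if $y\ge\lambda$, then the earlier occurrence of $Y_e$ is at time $t$ or later, so the restarted chain has repeated a state. We conclude that

$$\mathbf E\big[\max(\lambda,p_0)\,\mathbf 1[M\ge\lambda]\big]\le\mathbf E\big[q_\lambda\,\mathbf 1[M\ge\lambda]\big].$$

Integrate over $\lambda$. Since $M\ge p_0$, the left side becomes $(p_0^2+\mathbf E[M^2])/2$, and so

$$p_0^2\le\mathbf E\Big[2\int_0^Mq_\lambda\,d\lambda-M^2\Big].$$

The expression in brackets equals $-M^2$ in case 1, $2y(M-y)-M^2\le0$ in case 2, and $2yM-M^2\le y^2$ in case 3. In each case it is at most the value of the run. □

For $A\subseteq V$, let $H_A(u)$ be the probability of the following event: the walk from $u$ meets $A$, and its portion up to the first node $r\in A$ has no repeated node and lies in $G(S^r)$. The network in this definition depends on which node of $A$ is met first. For $u\in A$ we have $H_A(u)=1$.

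**Theorem 1.** *For every $\epsilon$-stable lottery and every $A\subseteq V$,*

$$2\sum_{r\in A}\bar\sigma_r\ \ge\ (1-\epsilon)\sum_{u\in V}H_A(u)^2 .$$

*Proof.* For $r\in A$, let $g_r(v)$ be the probability that the walk from $v$ meets $A$ and does so first at $r$, with no restriction on edges or repetitions. Let $h_r(v)\le g_r(v)$ be the probability that, in addition, its portion up to $r$ has no repeated node and lies in $G(S^r)$. Define

$$\psi_r=h_r^2/g_r,$$

with $\psi_r=0$ wherever $g_r=0$, including at $\bot$. Since $\sum_rg_r\le1$ and $H_A=\sum_rh_r$, the Cauchy–Schwarz inequality gives

$$H_A(v)^2\le\sum_{r\in A}\psi_r(v)\le1.\tag{3}$$

Fix a profile $S$, let $\tau=\tau(S)$, and put

$$Z^r_t=\mathbf 1\big[X_t\text{ is new and step }t\text{ lies in }G(S^r)\big]\,\psi_r(X_t)-\psi_r(X_{t-1}).$$

By (1) and (2),

$$\sum_a\psi_r(a)\big(\sigma(a,(S^r_a,S_{-a}))-\sigma(a,S)\big)=\sum_a\psi_r(a)+\sum_u\mathbf E_u\sum_{t=1}^\tau Z^r_t.\tag{4}$$

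Let $N$ be the number of nodes of $A$ among $X_0,\dots,X_{\tau-1}$. We claim that

$$\mathbf E_u\sum_{r\in A}\sum_{t=1}^{\tau}Z_t^r\ge-2\,\mathbf E_u[N].\tag{5}$$

Exactly $N$ steps $t\le\tau$ have $X_{t-1}\in A$, and by (3) each of them has $\sum_rZ^r_t\ge-1$. The other steps form *excursions*, that is, maximal blocks of steps $s+1,\dots,e$ with $e\le\tau$ and $X_s,\dots,X_{e-1}\notin A$. Within an excursion, define $\tilde Z^r_t$ like $Z^r_t$, but reading "new" as "different from $X_s,\dots,X_{t-1}$".

Condition on a history in which an excursion starts at time $s$, and fix $r\in A$. We show that $\sum_{t=s+1}^e\tilde Z^r_t$ has nonnegative expectation. If $g_r(X_s)=0$, all its terms vanish almost surely.

Otherwise, condition further on the walk from time $s$ meeting $A$ first at $r$, and stop it there. The result is a Markov chain with transition probabilities $w_{av}\,g_r(a)/g_r(v)$ from $v\ne r$ to $a$. Call its transitions good if they lie in $G(S^r)$. Its success probability is $p=h_r/g_r$, and $T=e-s$ satisfies the hypothesis of Lemma 1.

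The conditioning multiplies the probability of a path $X_s,\dots,X_t$ that avoids $A$ before time $t$ by $g_r(X_t)/g_r(X_s)$. Moreover, $g_rp^2=\psi_r$, and the event $t\le e$ is determined at time $t-1$. So the expectation in Lemma 1 equals, term by term, the expectation of $\sum_{t=s+1}^e\tilde Z^r_t$ under the original walk, divided by $g_r(X_s)$. That expectation is therefore nonnegative.

Finally, $Z_t^r$ and $\tilde Z^r_t$ can differ only if $t=\tau$ and the excursion starts at some $s>0$, which implies $N\ge1$. By (3), the difference summed over $r$ is at most 1. This proves (5).

Now sum (4) over $r\in A$ and average over the lottery. By stability, the left side is at most $\epsilon\sum_{r,a}\psi_r(a)$. By (5) and (1), the right side is at least $\sum_{r,a}\psi_r(a)-2\sum_{r\in A}\bar\sigma_r$. The theorem follows from (3). □

For $A=\{r\}$ we have $\sum_uH_A(u)=\mathrm{OPT}_r$. The Cauchy–Schwarz inequality then gives a guarantee for every user.

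**Corollary 1.** *In every $\epsilon$-stable lottery, every user $r$ satisfies*

$$\frac{\bar\sigma_r}{n}\ge\frac{1-\epsilon}{2}\Big(\frac{\mathrm{OPT}_r}{n}\Big)^2 .$$

This says nothing about users with $\mathrm{OPT}_r\le\sqrt n$, who may be the great majority. The next theorem covers them as well. It applies Theorem 1 to a random subset of the users with large loss, chosen to be dense enough that their own walks meet it and sparse enough that few paths meet it many times.

**Theorem 2.** *In every $\epsilon$-stable lottery and for every $R>0$, at most $64n/((1-\epsilon)R)^2$ users have loss $R$ or more. Equivalently, the $i$-th largest loss is at most $\frac{8}{1-\epsilon}\sqrt{n/i}$.*

*Proof.* Let $U$ be the set of users with loss at least $R$, and assume $U\neq\emptyset$. For $z\in[0,1]^U$, let $A$ contain each $r\in U$ independently with probability $z_r$, and define

$$H(u)=\mathbf E[H_A(u)],\qquad b_r(z)=\mathbf E[H_{A\setminus\{r\}}(r)].$$

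Each $b_r$ is a polynomial in $z$. By Brouwer's theorem, the map

$$z_r\mapsto\min\big(1,\max(0,\,z_r+\tfrac12-b_r(z))\big),\qquad r\in U,$$

has a fixed point $z$, which we now use. At this point, $z_r>0$ implies $b_r\le\frac12$, and $z_r<1$ implies $b_r\ge\frac12$. Hence

$$H(r)=z_r+(1-z_r)b_r\ge\tfrac12\qquad\text{for all }r\in U.\tag{6}$$

In particular $z\neq0$, and so $Q=\sum_{r\in U}z_r\mathrm{OPT}_r$ is positive.

Fix $A$ and $r'\in A$. Recall that $\mathrm{OPT}_{r'}$ is the total weight of the simple paths of $G(S^{r'})$ that start at $r'$. Summed over $r'\in A$, the paths that contain no other node of $A$ have weight $\sum_uH_A(u)$.

Cut each remaining path at its first node $r\in A\setminus\{r'\}$. For fixed $r'$ and $r$, the second pieces have total weight at most $\sigma(r,S^{r'})\le\mathrm{OPT}_r$. For fixed $r$, the first pieces have total weight $H_{A\setminus\{r\}}(r)$ when summed over $r'$. Therefore

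$$\sum_{r\in A}\mathrm{OPT}_r\le\sum_uH_A(u)+\sum_{r\in A}\mathrm{OPT}_r\,H_{A\setminus\{r\}}(r).$$

The event $r\in A$ is independent of the set $A\setminus\{r\}$. Taking expectations gives

$$Q\le\sum_uH(u)+\sum_{r\in U}z_rb_r\mathrm{OPT}_r\le\sum_uH(u)+Q/2 .$$

Thus the Euclidean norm of $H$ satisfies $\|H\|\ge Q/(2\sqrt n)$. By (6), it also satisfies $\|H\|\ge\sqrt{|U|}/2$. Averaging Theorem 1 over $A$ and applying Jensen's inequality, we obtain

$$\frac{2Q}{R}\ge2\sum_{r\in U}z_r\bar\sigma_r\ge(1-\epsilon)\|H\|^2\ge(1-\epsilon)\,\frac Q4\sqrt{\frac{|U|}{n}} .$$

Dividing by $Q$ proves the theorem. □

**Corollary 2.** *In every $\epsilon$-stable lottery:*

*(a) the arithmetic mean of the losses is at most $16/(1-\epsilon)$, and their geometric mean is at most $8\sqrt e/(1-\epsilon)$;*

*(b) $\frac1n\sum_r\bar\sigma_r/\mathrm{OPT}_r\ge(1-\epsilon)/12$;*

*(c) $\sum_r\mathrm{OPT}_r\le\frac{7n^{1/4}}{1-\epsilon}\sum_r\bar\sigma_r$.*

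*Proof.* Parts (a) and (b) follow from Theorem 2 and the inequalities $\sum_{i\le n}i^{-1/2}\le2\sqrt n$, $n^n/n!\le e^n$, and $\sum_{i\le n}i^{1/2}\ge\frac23n^{3/2}$.

For (c), let $W=\sum_r\bar\sigma_r\ge n$, and let $U$ be the set of users with loss at least $R=3n^{1/4}/(1-\epsilon)$. The users outside $U$ contribute at most $RW$ to the left side. By Corollary 1, the Cauchy–Schwarz inequality and Theorem 2,

$$\sum_{r\in U}\mathrm{OPT}_r\le\sqrt{\frac{2n|U|W}{1-\epsilon}}\le\frac{12\sqrt n\,W}{(1-\epsilon)^2R}=\frac{4n^{1/4}W}{1-\epsilon}.\qquad\square$$

Part (b) is linear in the lottery. Taking $\epsilon=0$, every instance therefore has a *single* profile in which users obtain, on average, at least a fraction $1/12$ of their own dictator values.

## 4 Computing the Recommendations

Algorithm 1 samples from an $\epsilon$-stable lottery. It runs the follow-the-perturbed-leader method of Kalai and Vempala [2005] for all users at once, and estimates the value of links with backward walks. It never computes $\mathrm{OPT}_r$ or $S^r$.

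**Algorithm 1** Recommending links to every user.

```
Require: graph G, candidate links, budget B, 0 < ε < 1
1: K := ⌈2n²/ε⌉;  J := ⌈2BK/ε⌉;  c_e := 0 for each candidate link e
2: for j = 1, ..., J do
3:     draw each ξ_e independently and uniformly from {0, ..., K−1}
4:     let S(j) give each user a the min(B, |C_a|) links of C_a
       with the largest c_e + ξ_e, breaking ties in a fixed order
5:     for each u in V do
6:         run a backward walk from u up to time τ = τ(S(j))
7:         for each t ≤ τ such that X_t is new and
           e = (X_t, X_{t−1}) is a candidate link: c_e := c_e + 1
8: return S(j) for a uniformly random j
```

**Theorem 3.** *The distribution of the output of Algorithm 1 is an $\epsilon$-stable lottery.*

*Proof.* We follow the analysis of Kalai and Vempala. Fix a user $a$ and a list $S'_a$. For a nonnegative vector $x$ indexed by $C_a$, write $x(S_a)=\sum_{e\in S_a}x_e$. Let $L(x)$ be the list that line 4 selects for the scores $x$; it maximizes $x(\cdot)$. Let $d^j$ be the increment of the counters of $C_a$ in round $j$, and let $c^j=d^1+\dots+d^j$. Each walk reaches $a$ as a new node at most once, so $\|d^j\|_1\le n$.

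By (2), the expected gain from deviating to $S'_a$ in round $j$ is $\mathbf E[d^j(S'_a)-d^j(S(j)_a)]$. Given the earlier rounds, $d^j$ depends only on the walks and on the lists of the other users. Hence

$$\mathbf E[d^j(S(j)_a)]=\mathbf E[d^j(L(c^{j-1}+\xi))],$$

where $\xi$ is one extra perturbation, independent of the whole execution. Given the execution, $c^{j-1}+\xi$ and $c^j+\xi$ are within total variation distance $n/K$. Replacing the former by the latter thus changes the expectation by at most $n^2/K$. By induction on the number of rounds,

$$\xi(L(\xi))+\sum_{j=1}^Jd^j(L(c^j+\xi))\ge(c^J+\xi)(L(c^J+\xi))\ge c^J(S'_a).$$

Since $\xi(L(\xi))\le BK$, the average gain from the deviation is at most $n^2/K+BK/J\le\epsilon$. □

No lottery gives a user $r$ more than $\mathrm{OPT}_r$, so we obtain the following.

**Corollary 3.** *Algorithm 1 satisfies all the bounds of Section 3. In particular, among all lotteries, it simultaneously approximates the maximum geometric mean of the expected influences within $8\sqrt e/(1-\epsilon)$ and the maximum expected total influence within $7n^{1/4}/(1-\epsilon)$.*

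The algorithm performs $O(Bn^2/\epsilon^2)$ rounds, each with $O(n^2)$ arithmetic operations and random draws, for a total of $O(Bn^4/\epsilon^2)$.

## 5 Study of Worst-Case Instances

In this section we show that our bounds are tight, that lotteries are needed for stability, and that a polynomial loss for some users cannot be avoided. All instances have $B=1$. A *fan* of $v$ is a node that follows only $v$, with weight 1, and has no followers.

**Theorem 4.** *For each of the following properties there are instances, each with a unique 0-stable lottery, in which that lottery has the property:*

*(a) for any given $p\in(0,1)$, a user $r$ has $\mathrm{OPT}_r/n\to p$ and $\bar\sigma_r/n\to p^2/2$ as $n\to\infty$;*

*(b) for any given $1\le i\le n$, at least $i$ users have loss $\Omega(\sqrt{n/i})$;*

*(c) some profile has total influence $\Omega(n^{1/4})\cdot\sum_r\bar\sigma_r$.*

*Proof.* Take $\beta_1,\dots,\beta_k\in(0,1]$ and let $\alpha_j=1/(1+\beta_j)$. Gadget $j$ has nodes $v_j,x_j,y_j$ and the following edges:

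- In $E$, node $v_j$ follows $x_j$ with weight $\alpha_j$, node $y_j$ follows $x_j$ with weight 1, and $x_j$ follows $v_{j+1}$ with weight $1-\beta_j$.
- The candidate links are $(y_j,v_j)$, of weight $\alpha_j\beta_j=1-\alpha_j$, and $(y_j,x_j)$, of weight $\beta_j$.

Node $v_1$ has $F$ fans. There is also a path $v_{k+1}=z_1,\dots,z_m$ in which each node follows the next with weight 1.

The link $(y_j,v_j)$ adds $\alpha_j\beta_j\sigma(v_j,S)$ to the influence of $y_j$, while $(y_j,x_j)$ adds $\beta_j(1+\alpha_j\sigma(v_j,S))$. The second link is strictly dominant. Hence the only 0-stable lottery is the profile $S$ made of the links $(y_j,x_j)$. Let $S^*$ be the profile made of the links $(y_j,v_j)$.

A walk that enters $v_j$ reaches $x_j$ before time $\tau$ with probability $\alpha_j$ under $S$, and with probability 1 under $S^*$. It therefore crosses the gadget with probability $(1-\beta_j)/(1+\beta_j)$ under $S$. Under $S^*$ it does so with probability $1-\beta_j$, the largest possible.

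(a) Let $\beta_j=1-p^{1/(k-1)}$ for $j<k$, and let $\beta_k=1$, $F=k^2$, $m=1$ and $r=x_k$. The walk of a fan reaches $r$ with probability $p$ under $S^*$. Under $S$ it does so with probability $\frac p2(1+\beta_1)^{-(k-1)}$, which tends to $p^2/2$. Only $o(n)$ nodes are not fans.

(b) Let $\beta_j=1/(k+2-j)$, $F=k^2$ and $m=1$. The last $\ell$ gadgets are crossed with probability $\frac{2}{(\ell+1)(\ell+2)}$ under $S$ and $\frac1{\ell+1}$ under $S^*$. By (1),

$$\sigma(z_1,S)\le1+3\sum_{\ell\ge0}\frac2{(\ell+1)(\ell+2)}+2=9,\qquad\sigma(z_1,S^*)\ge\frac{k^2}{k+1}.$$

The instance has $k^2+3k+1$ nodes. Take $i$ disjoint copies with $k=\Theta(\sqrt{n/i})$, and add isolated nodes to reach $n$. If $n/i<5$ there is nothing to prove, since every loss is at least 1.

(c) Let $\beta_j=1/(j+1)$, $F=k^4$ and $m=k^2$. The probabilities computed in (b) now apply to the first $\ell$ gadgets. By (1), the total influence is $\sum_u\mathbf E_u[\tau]$. Under $S$, the same sum as in (b) shows that each fan contributes at most 9, and the other nodes together contribute at most $(k^2+3k)^2$. The total is $O(k^4)$. Under $S^*$, each fan contributes at least $k^2/(k+1)$, so the total is $\Omega(k^5)$. Since $n=\Theta(k^4)$, the claim follows. □

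**Proposition 1.** *There is an instance in which no single profile is 0-stable.*

*Proof.* For $i\in\mathbb Z_3$, take nodes $b_i,c_i,d_i,u_i$, where $c_i$ has 2000 fans and $d_i$ has 1025 fans, so that $n=9087$. Node $b_i$ follows $c_i$ with weight 1. Node $c_i$ follows $u_i$ with weight $1/2$ and $u_{i+1}$ with weight $1/100$. The candidate links are $(b_i,d_i)$ and $(b_i,u_i)$, both of weight 1.

The first link adds 1026 to the influence of $b_i$. The second adds $1001.5+f/100$, where $f$ is the weight of the simple paths from $c_{i-1}$ that avoid $b_i$ and $u_i$. If $b_{i-1}$ chooses $d_{i-1}$, then $f=3028$. If it chooses $u_{i-1}$, then $f\le2003+n/100<2100$. In a stable profile, $b_i$ would thus choose $u_i$ exactly when $b_{i-1}$ does not choose $u_{i-1}$. This is impossible on a cycle of length three. □

**Theorem 5.** *(a) There are instances in which every lottery, stable or not, leaves some user with loss $\Omega(n^{1/13})$.*

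*(b) For some constant $c>0$, it is NP-hard to approximate $\mathrm{OPT}_r$ for a given user $r$ within a factor $n^c$.*

*Proof.* (a) A gadget has an entry $v$, nodes $x,x',y$, and two exits. Both $v$ and $y$ follow both $x$ and $x'$. Node $x$ follows one exit and $x'$ follows the other. The candidate links are $(y,x)$ and $(y,x')$, and all weights are $1/2$. A walk from $v$ reaches one exit before time $\tau$ with probability $5/16$, and the other with probability $4/16$. The list of $y$ decides which exit is favored; the empty list favors neither.

Arrange the gadgets in a complete binary tree of depth $k$, identifying each exit with the entry of a child. Give the top entry $F=\lceil(32/9)^k\rceil$ fans. Fewer than $5\cdot2^k$ nodes are not fans.

Each of the $2^k$ final exits $r$ has $\mathrm{OPT}_r\ge F(5/16)^k\ge(10/9)^k$. A walk visits at most one final exit, so in every profile their average influence is at most $F(9/32)^k+5\le7$. Every lottery therefore leaves one of them with loss at least $(10/9)^k/7$. This is $\Omega(n^{1/13})$, because $n=O((32/9)^k)$.

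(b) We use the following result of Feige [1998]. Consider 3CNF formulas in which every clause has three distinct variables and every variable occurs in exactly five clauses. For some $\delta\in(0,1)$, it is NP-hard to distinguish satisfiable formulas from those in which every assignment falsifies at least a fraction $\delta$ of the clauses.

Given such a formula with $N$ variables, let $\beta=\delta/40$. Build a gadget with an entry, an exit, and one node for each literal, variable and clause:

- The entry follows each literal with weight $1/(2N)$, and each literal follows the exit with weight $1-\beta$.
- Each clause follows the negations of its three literals, with weight $1/3$ each.
- Each variable has candidate links of weight $\beta$ to its two literals.
- Each clause has candidate links of weight $1/5$ to its three variables.

By monotonicity we may assume that every variable and clause uses its budget. The lists of the variables define an assignment, in which the chosen literals are true. Let $f$ be the fraction of clauses that are not satisfied by the variable they choose.

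Split the walks that cross the gadget according to whether they visit zero, one or more clause nodes. As there are $5N/3$ clauses, the crossing probability is

$$(1-\beta)\Big(1+\frac\beta6\Big(1-\frac f3\Big)\Big)+\eta,\qquad0\le\eta\le\beta^2 .$$

For a satisfiable formula it can be made at least $\theta_1=(1-\beta)(1+\beta/6)<1$. In the other case $f\ge\delta$, and it is at most $\theta_0=\theta_1-\beta^2$.

Put $k$ gadgets in series, give the first entry $\lceil\theta_0^{-k}\rceil$ fans, and let $r$ be the last exit. Then $\mathrm{OPT}_r\ge(\theta_1/\theta_0)^k$ in the first case, and $\mathrm{OPT}_r=O(kN)$ in the second. Let $k=\lceil C\log N\rceil$ for a large constant $C$. The instance has size polynomial in $N$, and for large $N$ the gap is at least $(\theta_1/\theta_0)^{k/2}=n^{\Omega(1)}$. □

## 6 Conclusions and Future Work

We determined, up to constants, the worst-case loss of influence under LTM when every user receives the links that are best for itself. A few users can lose a factor of order $\sqrt n$, and the total influence a factor of order $n^{1/4}$, but the average loss is bounded by a constant. A recommender that serves each user's own interest therefore approximates a natural balancing objective, the geometric mean of the expected influences, without optimizing it explicitly.

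Our guarantees hold for a single network whenever that network is stable, and otherwise in expectation. We leave open whether every instance has a single profile with constant average loss. We also do not know the best constant in Theorem 2, or the best exponent, between $1/13$ and $1/2$, that an unrestricted lottery can guarantee for the largest loss.
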